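\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,left=3cm,right=3cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\hm}{\hat{\mu}_{h,T}}

\begin{document}

\title{Optimal uniform rates for the invariant density of a scalar jump-diffusion with arbitrary integrable jump tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the invariant density of a scalar jump-diffusion observed on $[0,T]$. Amorino and Nualart bounded the mean squared error of the kernel estimator at a point $x$ by $ce^{\epsilon|x|}/T$ when the jumps have exponential moments. We assume only that the large jumps are integrable, and we determine the minimax rate in the supremum norm on the whole line. The rate is an explicit functional of the L\'evy measure that bounds the class, and the kernel estimator attains it. It equals $T^{-1/2}$ if and only if this measure has a second moment, and then the factor $e^{\epsilon|x|}$ can be replaced by the density itself. For tails of index $p\in(1,2)$ the rate is $T^{-(1-1/p)}$, even if the L\'evy measure is known. Heavy tails affect only the normalisation: up to one random factor, the density is always estimated uniformly at rate $T^{-1/2}$. We also prove functional limit theorems, with a Gaussian limit for finite variance and a stable limit of rank one for power tails.
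\end{abstract}

\noindent{\bf Keywords:} Minimax rate, invariant density, L\'evy driven SDE, heavy tails, local time, Poisson equation, stable limit

\section{Introduction}

Jump-diffusions describe systems in which small fluctuations alternate with sudden shocks. In finance, insurance and physics the shocks are often given power tails. A single jump can then keep the process away from equilibrium for a long time, and it is natural to ask what this costs when the equilibrium has to be estimated.

We study this question for the real valued solution of
\begin{equation}\label{model}
X_t=X_0+\int_0^tb(X_s)\,ds+\int_0^ta(X_s)\,dB_s+\int_0^t\!\!\int\gamma(X_{s-})z\,\tilde\nu(ds,dz).
\end{equation}
Here $B$ is a Brownian motion, $\nu$ is an independent Poisson measure with intensity $ds\,F(dz)$, and $\tilde\nu$ is its compensated version. The drift is bounded and points inwards at infinity. A stationary path is observed on $[0,T]$, and the target is the invariant density $\mu$.

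Amorino and Gloter \cite{AG1} bounded the pointwise mean squared error of the kernel estimator by $1/T$ times a power of $\log T$. Amorino and Nualart \cite[Theorem 1]{AN} removed the logarithm and obtained the bound $ce^{\epsilon|x|}/T$. They also proved finite-dimensional asymptotic normality, and a lower bound for constant $a,\gamma$ and finite $F$. Their upper bound requires a L\'evy density with full support, exponential moments and a stable-like bound at the origin, as well as $a^2\in C_b^2$ and a H\"older condition on $\mu$. Dexheimer, Strauch and Trottner \cite{DST} treat general Markov processes satisfying a heat kernel bound. In dimension one they get a variance of order $1/T$ when the transition density converges at an integrable speed. Under exponential mixing they get the rate $\sqrt{\log T/T}$ in the supremum norm on bounded sets. For higher dimensions see \cite{A,AG2,AN,DST}.

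The bounds of order $1/T$ rest on variants of the condition of Castellana and Leadbetter \cite{CL}, which asks that dependence be integrable in time. For diffusions without jumps more is known, because $\mu$ is explicit. Kutoyants \cite{Ku} and van der Vaart and van Zanten \cite{VZ} proved uniform central limit theorems for the local time estimator. Aeckerle-Willems and Strauch \cite{AS} did so for the kernel estimator.

We allow every $F$ with $\int(z^2\wedge|z|)F(dz)<\infty$, the condition under which the last integral in \eqref{model} is defined. The rate turns out to be
\begin{equation}\label{psi}
\psi_T(F)=\inf_{R\ge1}\bigg\{\frac1{\sqrt T}\Big(1+\int_{|z|\le R}z^2F(dz)\Big)^{1/2}+\int_{|z|>R}|z|\,F(dz)\bigg\}.
\end{equation}
We show that the kernel estimator has expected supremum error $O(\psi_T(F))$ on $\R$. We also show that, for every $F^*$, no estimator improves on $\psi_T(F^*)$ over the models with $F\le F^*$, even at one point. Behind the upper bound is the decomposition
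$$\hm=(1+\xi_T)\,\mu+O_{L^2}(T^{-1/2})\qquad\text{in the supremum norm},$$
in which the tails of $F$ act only through the real random variable $\xi_T$.

The proofs use neither transition densities nor mixing coefficients. Their main ingredient is a gradient bound on the whole line for the Poisson equation, valid under a first moment. Several of the methods are classical. The passage from the Poisson equation to martingales is that of \cite{Bh}; see \cite{JKO} for stable limits of Markov chains and \cite{Be} for stable limits of continuous diffusions. The gradient bound is a probabilistic form of the doubling of variables in \cite{IL,BCCI}. Comparing local times at two levels is a standard device for recurrent processes, see \cite{HL}.

Section \ref{S2} contains the assumptions and the four theorems. Section \ref{S3} studies the Poisson equation and the local time, and Section \ref{S4} proves the theorems.

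The constants $c,C>0$ may vary between occurrences. Unless stated otherwise they depend only on the fixed objects $a,\gamma,\bar b,c_1,\rho,F^*,K$ introduced below.

\section{Model assumptions and main results}\label{S2}

Fix $0<c_1<\bar b$, $\rho\ge1$, and a measure $F^*$ on $\R\setminus\{0\}$ with $\int(z^2\wedge|z|)F^*(dz)<\infty$.
\begin{enumerate}
\item[{\bf A1}] The functions $a$ and $\gamma$ are Lipschitz, with $0<\ua\le a\le\bar a$ and $0<\ug\le\gamma\le\bar\gamma$.
\item[{\bf A2}] The drift $b$ is Borel, $|b|\le\bar b$, and $\sgn(y)b(y)\le-c_1$ for $|y|\ge\rho$.
\item[{\bf A3}] $F\le F^*$.
\end{enumerate}
Let $\Theta$ be the set of pairs $(b,F)$ satisfying {\bf A2} and {\bf A3}. The measure $F^*$ only makes the constants uniform, and for a single model one takes $F^*=F$. Every one-dimensional model of \cite{AN} is covered, after replacing $a$ by $|a|$, which does not change the law of $X$.

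For $b=0$ equation \eqref{model} has a unique strong solution. By Girsanov's theorem it has, for bounded $b$, a weak solution which is unique in law and strong Markov. Proposition \ref{poisson} and Lemma \ref{reg} show that there is a unique invariant law, and that it has a positive density $\mu$ with
\begin{equation}\label{mulip}
\|\mu\|_\infty+\|\mu'\|_\infty\le C.
\end{equation}
We write $\PP,\E$ for the stationary process and $\PP_y,\E_y$ for the process started at $y$. We also write $\mu(f)=\int f\mu$, $\mu(I)=\int_I\mu$ and $\sigma_F^2=\int z^2F(dz)\in[0,\infty]$.

Let $K$ be a bounded Borel function supported in $[-1,1]$ with $\int K=1$, and let $K_h=h^{-1}K(\cdot/h)$. The kernel estimator and its maximal bias are
$$\hm(x)=\frac1T\int_0^TK_h(x-X_t)\,dt,\qquad \mathcal B_h=\|K_h*\mu-\mu\|_\infty.$$
By \eqref{mulip}, $\mathcal B_h\le Ch$. If $\mu$ is $\beta$-H\"older and $K$ has enough vanishing moments, as in \cite{AN}, then $\mathcal B_h=O(h^\beta)$.

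\begin{theorem}\label{upper}
Assume {\bf A1}--{\bf A3}. For all $T\ge1$ and $0<h\le1$,
\begin{equation}\label{up1}
\E\|\hm-\mu\|_\infty\le C\big(\mathcal B_h+\psi_T(F)\big).
\end{equation}
Moreover, there is a real random variable $\xi_T$ such that
\begin{equation}\label{up2}
\E|\xi_T|\le C\psi_T(F),\qquad \E\|\hm-(1+\xi_T)\mu\|_\infty^2\le C\Big(\mathcal B_h^2+\frac1T\Big).
\end{equation}
If $\sigma_F^2<\infty$, then for every $x\in\R$,
\begin{align}
\E\|\hm-\mu\|_\infty^2&\le C\Big(\mathcal B_h^2+\frac{1+\sigma_F^2}T\Big),\label{up3}\\
\E|\hm(x)-\mu(x)|^2&\le C\Big(\mathcal B_h^2+\frac{(1+\sigma_F^2)\,\mu(x)}T\Big).\label{up4}
\end{align}
\end{theorem}

Any $h\le T^{-1/2}$ makes the bias negligible in \eqref{up1}--\eqref{up3}, so the estimator needs no information on the model. Inequalities \eqref{up3} and \eqref{up4} strengthen \cite[Theorem 1]{AN} under weaker hypotheses. The first puts the supremum over $\R$ inside the expectation, with no logarithm. The second replaces the growing factor $e^{\epsilon|x|}$ by one that is bounded and integrable. In particular, the extra assumption suggested in \cite[Remark 1]{AN} is not needed.

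\begin{remark}\label{rates}
One has $T^{-1/2}\le\psi_T(F)\to0$. If $\sigma_F^2=\infty$, the near minimisers $R$ in \eqref{psi} tend to infinity, and so $\sqrt T\psi_T(F)\to\infty$. Direct computation gives
$$\psi_T(F)\asymp\begin{cases}T^{-1/2}&\text{if }\sigma_F^2<\infty,\\ (\log T/T)^{1/2}&\text{if }F(|z|>r)\asymp r^{-2}\text{ as }r\to\infty,\\ T^{-(1-1/p)}&\text{if }F(|z|>r)\asymp r^{-p}\text{ as }r\to\infty,\ 1<p<2.\end{cases}$$
For every $F$, \eqref{up2} shows that $\hm/\hm(0)$ estimates $\mu/\mu(0)$ with uniform error $O_{\PP}(T^{-1/2})$ when $h\le T^{-1/2}$.
\end{remark}

We turn to the limit laws. Set $\tau_x=\inf\{t\ge0:X_t=x\}$ and $m_x(y)=\E_y\tau_x$. We shall see that $m_x$ is Lipschitz. Put
$$\Delta_zu(y)=u(y+\gamma(y)z)-u(y),\qquad\Gamma(u,v)=a^2u'v'+\int\Delta_zu\,\Delta_zv\,F(dz),$$
and $\Gamma(u)=\Gamma(u,u)$. Let $C_0(\R)$ be the space of continuous functions vanishing at infinity, with the supremum norm.

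\begin{theorem}\label{limit}
Assume {\bf A1}--{\bf A3} and $h=o(T^{-1/2})$.
\begin{enumerate}
\item[\rm(i)] If $\sigma_F^2<\infty$, then $\sqrt T(\hm-\mu)$ converges in law in $C_0(\R)$ to a centred Gaussian process with covariance $\mu(x)\mu(x')\,\mu(\Gamma(m_x,m_{x'}))$.
\item[\rm(ii)] Let $1<p<2$. Suppose that $r^pF(\pm z>r)\to c_\pm$ and $b(\pm r)\to\mp b_\pm$ as $r\to\infty$, with $c_++c_->0$. Then
$$T^{1-1/p}(\hm-\mu)\xrightarrow{\ \mathcal D\ }-\mathcal S\,\mu\qquad\text{in }C_0(\R),$$
where $\mathcal S$ is the real stable variable defined by
$$\log\E e^{it\mathcal S}=\mu(\gamma^p)\Big(\frac{c_+}{b_+^p}+\frac{c_-}{b_-^p}\Big)\int_0^\infty(e^{itr}-1-itr)\,\frac{p\,dr}{r^{1+p}}.$$
\end{enumerate}
\end{theorem}

For the lower bounds, $a$ and $\gamma$ are known. Given $\Theta'\subset\Theta$, define
$$\mathcal R_T^x(\Theta')=\inf_{\tilde\mu_T}\sup_{(b,F)\in\Theta'}\E|\tilde\mu_T(x)-\mu(x)|,\qquad
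\mathcal R_T^\infty(\Theta')=\inf_{\tilde\mu_T}\sup_{(b,F)\in\Theta'}\E\|\tilde\mu_T-\mu\|_\infty,$$
where $\tilde\mu_T$ ranges over all estimators based on $(X_t)_{t\le T}$. Let $\Theta_F\subset\Theta$ be the submodel in which $F$ is fixed and only the drift is unknown.

\begin{theorem}\label{lowknown}
Assume {\bf A1} and let $x\in\R$. There are $c,C,T_0>0$, depending also on $x$, such that for all $F\le F^*$ and $T\ge T_0$,
$$\mathcal R_T^x(\Theta_F)\ge c\Big(\frac1{\sqrt T}+\int_{|z|>CT\psi_T(F)}|z|\,F(dz)\Big).$$
In particular $\mathcal R_T^x(\Theta_F)\asymp\mathcal R_T^\infty(\Theta_F)\asymp\psi_T(F)$ if $\sigma_F^2<\infty$, or if $F(|z|>r)\asymp r^{-p}$ as $r\to\infty$ with $1<p<2$.
\end{theorem}

When $F$ is unknown, the bounds match with no condition on the shape of the tail.

\begin{theorem}\label{lowall}
Assume {\bf A1} and let $x\in\R$. There are $c,T_0>0$, depending also on $x$, such that for $T\ge T_0$,
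$$c\,\psi_T(F^*)\le\mathcal R_T^x(\Theta)\le\mathcal R_T^\infty(\Theta)\le C\psi_T(F^*).$$
Hence the rate $T^{-1/2}$ is attainable on $\Theta$ if and only if $\int z^2F^*(dz)<\infty$.
\end{theorem}

Both lower bounds use only drifts whose Lipschitz constants are bounded independently of $T$. Unlike the class in \cite{AN}, our classes place no H\"older constraint on $\mu$. If $F$ is known and its tail is irregular or of index exactly $2$, Theorems \ref{upper} and \ref{lowknown} can leave a gap, and we do not claim optimality in that case.

\section{Preliminary results}\label{S3}

Let $\mathcal W$ be the set of Lipschitz functions $u$ for which $u''$ is the sum of a bounded function and a finite signed measure. We take $u'$ to be the left derivative and identify functions with absolutely continuous measures. We write $\omega_w(\eta)=\sup_{|t|\le\eta}\|w(\cdot+t)-w\|_\infty$. For $u\in\mathcal W$ the generator is
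$$Lu=\tfrac12a^2u''+bu'+\int(\Delta_zu-\gamma zu')\,F(dz).$$
Choose $z_*\in(0,1]$ with $\bar\gamma^2\int_{|z|\le z_*}z^2F^*(dz)\le\ua^2/4$, and set
\begin{align*}
k(y,x)&=\int_{|z|\le z_*}\big(\gamma(y)z\sgn(x-y)-|x-y|\big)^+F(dz),\\
\bar k(r)&=\int_{|z|\le z_*}(\bar\gamma|z|-|r|)^+F^*(dz).
\end{align*}
Taylor's formula, applied to the jumps with $|z|\le z_*$, gives
\begin{equation}\label{split}
Lu=\tfrac12a^2u''+\mathcal Ku''+Hu,
\end{equation}
where $\mathcal K\sigma(y)=\int k(y,x)\sigma(dx)$ and $Hu=bu'+\int_{|z|>z_*}(\Delta_zu-\gamma zu')F(dz)$. Note that
\begin{equation}\label{small}
0\le k(y,x)\le\bar k(x-y),\qquad\|\bar k\|_1\le\ua^2/4,\qquad\|Hu\|_\infty\le C\|u'\|_\infty.
\end{equation}

For Lipschitz $u$ let
$$M_t(u)=\int_0^t(au')(X_s)\,dB_s+\int_0^t\!\!\int\Delta_zu(X_{s-})\,\tilde\nu(ds,dz).$$
We bound the Brownian part and the jumps with $|z|\le R$ in $L^2$, and the other jumps in $L^1$. For any initial law and any bounded drift, this shows that $M(u)$ is a martingale with
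\begin{equation}\label{mart}
\E|M_t(u)|\le C\|u'\|_\infty\,t\psi_t(F)\le C\|u'\|_\infty(\sqrt t+t).
\end{equation}
The same splitting gives $\E M_\tau(u)=0$ for integrable stopping times $\tau$. It also shows that $\zeta=\sup_{s\le1}|X_s-X_0|$ is uniformly integrable over all starting points and all $(b,F)\in\Theta$. Indeed, the sum of the absolute large jumps is stochastically dominated by the one associated with $F^*$.

Let $a^2(x)\ell_t(x)$ be the semimartingale local time of $X$ at $x$, see \cite[Section IV.7]{P}. The process $t\mapsto\ell_t(x)$ is continuous and grows only on $\{X_t=x\}$, and $\int_0^tf(X_s)ds=\int f\ell_t$. The jump terms in Tanaka's formula for $|X-x|$ are nonnegative. Therefore \eqref{mart} gives, for every finite stopping time $\tau$,
\begin{equation}\label{krylov}
\E[\ell_{\tau+t}(x)-\ell_\tau(x)\mid\mathcal F_\tau]\le C(1+t).
\end{equation}
A function $u\in\mathcal W$ is a difference of convex functions, so the Meyer--It\^o formula \cite[Theorem IV.70]{P} applies. By \eqref{small} and \eqref{krylov} its sum of jumps is absolutely integrable. After compensating this sum, the formula reads
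\begin{equation}\label{ito}
u(X_t)-u(X_0)=\int\ell_t(x)\,Lu(dx)+M_t(u).
\end{equation}

Our Lyapunov functions are
$$\phi_{r,s}(y)=\int_0^{|y|}\min\{1,(v-r)^+/s\}\,dv,\qquad r\ge\rho,\ s\ge1.$$
Since $|\phi_{r,s}'|\le1$ and $0\le\phi_{r,s}''\le1/s$,
\begin{equation}\label{lyap}
L\phi_{r,s}\le-c_1|\phi'_{r,s}|+C\epsilon_F(s),\qquad\epsilon_F(s)=\frac1s+\int\Big(\frac{z^2}s\wedge|z|\Big)F(dz).
\end{equation}
Here $\epsilon_F(s)\le\epsilon_{F^*}(s)\to0$ as $s\to\infty$. Splitting the integral at $|z|=R$ and optimising in $R$, we also get
\begin{equation}\label{epspsi}
\epsilon_F(s)\le T\psi_T(F)^2/s+\psi_T(F).
\end{equation}

\begin{lemma}\label{irr}
For $d,\eta>0$ there are $t_0\in(0,1]$ and $p_0>0$, uniform over $\Theta$, such that $\PP_y(|X_t-y'|\le\eta)\ge p_0$ whenever $|y-y'|\le d$ and $t_0/2\le t\le t_0$.
\end{lemma}

\begin{proof}
Let $\QQ$ be the Girsanov transform of $\PP_y$ on $[0,t]$ under which the drift is the constant $(y'-y)/t$. By \eqref{mart}, $\QQ(|X_t-y'|\le\eta)\ge1/2$ if $t_0$ is small. The second moment of $d\QQ/d\PP_y$ is at most $\exp\{(\bar b+2d/t_0)^2/\ua^2\}$. The claim follows from the Cauchy--Schwarz inequality.
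\end{proof}

The next lemma is the gradient bound. As usual, $W^{2,\infty}$ is the space of bounded functions with two bounded weak derivatives.

\begin{lemma}\label{grad}
Every $w\in W^{2,\infty}$ satisfies $\|w'\|_\infty+\|w''\|_\infty\le C\|Lw\|_\infty$.
\end{lemma}

\begin{proof}
By \eqref{split} and \eqref{small}, $\|w''\|_\infty\le C(\|Lw\|_\infty+\|w'\|_\infty)$. Also $\|w'\|_\infty\le\omega_w(\eta)/\eta+\eta\|w''\|_\infty$. Taking $\eta$ small, we get
\begin{equation}\label{local}
\|w'\|_\infty+\|w''\|_\infty\le C_1\big(\|Lw\|_\infty+\omega_w(1)\big).
\end{equation}
By homogeneity it suffices to bound $\omega_w(1)$ when $\|Lw\|_\infty\le1$. In that case $|\E_yw(X_t)-w(y)|\le1$ for $t\le1$. Set
$$\Phi(y,y')=|w(y)-w(y')|-\frac4{c_1}|y-y'|,\qquad S=\sup\Phi\in[0,\infty).$$

Suppose first that $y-y'\ge d$ and $y\ge d/2$. From $|X_1-y'|=X_1-y'+2(y'-X_1)^+$ and {\bf A2},
$$\E_y|X_1-y'|\le y-y'-c_1+(\bar b+c_1)\PP_y(\zeta>d/2-\rho)+2\E_y(\zeta-d)^+.$$
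By uniform integrability we can fix $d$ so that the right side is at most $y-y'-c_1/2$. Then
$$|w(y)-w(y')|\le1+\E_y|w(X_1)-w(y')|\le1+S+\frac4{c_1}\Big(y-y'-\frac{c_1}2\Big),$$
that is, $\Phi(y,y')\le S-1$. If $y-y'\ge d$ and $y<d/2$, then $y'\le-d/2$, and we reach the same conclusion by starting the process at $y'$. Hence $S$ is the supremum of $\Phi$ over $|y-y'|\le d$.

For such a pair apply Lemma \ref{irr} with $\eta=1/(2C_1)$. Since $\omega_w(1)\le S+4/c_1$, \eqref{local} gives $\omega_w(\eta)\le S/2+C$. Consequently
$$|w(y)-w(y')|\le1+\E_y|w(X_{t_0})-w(y')|\le\Big(1-\frac{p_0}2\Big)S+C+\frac4{c_1}(d+\E_y\zeta).$$
Thus $S\le(1-p_0/2)S+C$, and so $S\le C$.
\end{proof}

We can now solve the Poisson equation, with a bounded function or a Dirac mass on the right side.

\begin{proposition}\label{poisson}
Under {\bf A1}--{\bf A3} there is a unique invariant law. It has the density $\mu(x)=\E\ell_1(x)\le C$, and the following hold.
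\begin{enumerate}
\item[\rm(i)] For $u\in\mathcal W$ and $s\ge1$,
\begin{equation}\label{stat}
\int\mu(x)\,Lu(dx)=0,\qquad\E[|X_0|\wedge s]\le Cs\,\epsilon_F(s).
\end{equation}
In particular the invariant laws are tight uniformly over $\Theta$.
\item[\rm(ii)] For bounded Borel $f$ there is $w_f$ with $Lw_f=\mu(f)-f$ and $\|w_f'\|_\infty+\|w_f''\|_\infty\le C\|f\|_\infty$.
\item[\rm(iii)] One has $\mu(x')\le C\mu(x)$ for $|x-x'|\le1$, and $\mu(x)\ge ce^{-C|x|}$.
\item[\rm(iv)] The function $u_x=-\mu(x)m_x$ belongs to $\mathcal W$, and
$$Lu_x=\mu(x)-\delta_x,\qquad\|u_x'\|_\infty\le C,\qquad u_x(y)\le-\mu(x)|y-x|/\bar b.$$
On each side of $x$, the function $u_x'$ has a modulus of continuity that does not depend on $x$, $b$ or $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\it Step 1.} For $t\ge1$ the laws $t^{-1}\int_0^t\PP_0(X_v\in\cdot)\,dv$ have densities bounded by $C$, by \eqref{krylov}. By \eqref{lyap} and $\E_0\phi_{\rho,s}(X_t)\ge0$, they give mass at most $C\epsilon_F(s)$ to $\{|y|\ge\rho+s\}$. They are therefore relatively weakly compact in $L^1$, and any limit point as $t\to\infty$ is invariant.

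For any invariant law, $\mu(x)=\E\ell_1(x)$ is a density, bounded by \eqref{krylov}. If $u\in\mathcal W$, then $u(X_1)-u(X_0)$ is an integrable difference of two variables with the same law. Its mean is zero, as one sees by truncating $u$. Now \eqref{ito} gives the identity in \eqref{stat}. Taking $u=\phi_{\rho,s}$ gives the inequality.

{\it Step 2.} For $\lambda>0$ we claim that $\lambda-L:W^{2,\infty}\to L^\infty$ is invertible. For $\theta\in[0,1]$, the operator $L^\theta=\theta L+(1-\theta)\frac12\ua^2\partial^2$ generates an equation of the form \eqref{model}. Formulas \eqref{ito} and \eqref{local} hold for it, since they do not use the sign of the drift. The first gives $\lambda\|w\|_\infty\le\|(\lambda-L^\theta)w\|_\infty$. The second then gives
$$\|w\|_{W^{2,\infty}}\le C_\lambda\|(\lambda-L^\theta)w\|_\infty.$$
As $\lambda-L^0$ is onto, so is $\lambda-L^1$, by the method of continuity \cite[Theorem 5.2]{GT}. Denote the inverse by $R_\lambda$.

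We have $\|\lambda R_\lambda f\|_\infty\le\|f\|_\infty$, hence $\|LR_\lambda f\|_\infty\le2\|f\|_\infty$. By Lemma \ref{grad}, the first two derivatives of $R_\lambda f$ are bounded by $C\|f\|_\infty$, uniformly in $\lambda$. Along a sequence $\lambda\to0$, the functions $\lambda R_\lambda f$ thus tend locally uniformly to a constant $c_f$. Also $R_\lambda f-R_\lambda f(0)$ tends to some $w_f$ in $C^1_{\rm loc}$, with weak-$*$ convergence of second derivatives. The jump integrals converge by domination, so $Lw_f=c_f-f$. By \eqref{stat}, $c_f$ is the integral of $f$ against any invariant law. This proves uniqueness and (ii).

{\it Step 3.} By \eqref{small}, the series $\sigma_x=\sum_{j\ge0}(-2a^{-2}\mathcal K)^j(2a^{-2}\delta_x)$ converges in total variation. Its sum solves $\frac12a^2\sigma_x+\mathcal K\sigma_x=\delta_x$. It equals $2a(x)^{-2}\delta_x$ plus a function dominated by the translate by $x$ of the fixed integrable function $2\ua^{-2}\sum_{j\ge1}(2\bar k/\ua^2)^{*j}$. Let
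\begin{equation}\label{edef}
e(r)=\tfrac14\big((1-|r|)^+\big)^2,\qquad\text{so that}\qquad e''=-\delta_0+\tfrac12\one_{(-1,1)}.
\end{equation}
By \eqref{split}, $v_x=e*\sigma_x$ satisfies $Lv_x=-\delta_x+f_x$, where $v_x$, $v_x'$ and $f_x$ are bounded by $C$.

Define $u_x$ for the moment as $v_x+w_{f_x}$, shifted so that $u_x(x)=0$. Then $Lu_x=\mu(f_x)-\delta_x$, and \eqref{stat} gives $\mu(f_x)=\mu(x)$. The bound on $u_x'$ and its one-sided modulus of continuity follow from the description of $\sigma_x$. The jump of $u_x'$ at $x$ is $-2/a(x)^2$.

The bounded function $u^\lambda=v_x+R_\lambda f_x-\lambda R_\lambda v_x$ solves $(\lambda-L)u^\lambda=\delta_x$. Hence $e^{-\lambda t}u^\lambda(X_t)+\int_0^te^{-\lambda s}d\ell_s(x)$ is a martingale. It follows that $u^\lambda\ge0$ and $u^\lambda(y)=u^\lambda(x)\E_ye^{-\lambda\tau_x}$. Along the sequence of Step 2 for $f_x$, we have $u^\lambda-u^\lambda(x)\to u_x$ and $\lambda u^\lambda(x)\to\mu(x)$. Therefore
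\begin{equation}\label{hit}
-u_x(y)=\lim\ \lambda u^\lambda(x)\,\E_y\frac{1-e^{-\lambda\tau_x}}\lambda\ge0.
\end{equation}

{\it Step 4.} By \eqref{hit}, $U=\exp(u_x)$ belongs to $\mathcal W$. Convexity of the exponential gives $LU\ge U\,Lu_x+\frac12a^2U(u_x')^2$. Integrating against $\mu$ and using $U(x)=1$, we get
$$\mu(x)\ge\tfrac12\mu\big(a^2U(u_x')^2\big).$$
In view of its jump and its modulus of continuity, $|u_x'|\ge1/(2\bar a^2)$ on an interval $I$ with endpoint $x$ and of fixed length $\eta\le1$. Hence $\mu(x)\ge c\mu(I)$.

Let $|x'-x|\le1$. By \eqref{krylov}, $\mu(x')\le C\,\PP(\tau_{x'}\le1)$. By Lemma \ref{irr} and the strong Markov property,
$$2\mu(I)=\E\int_0^2\one_I(X_t)\,dt\ge c\,\PP(\tau_{x'}\le1).$$
So $\mu(x')\le C\mu(x)$. By tightness, $\mu\ge c$ at some point of a fixed compact set, and (iii) follows by iteration.

Since $\mu(x)>0$, monotone convergence in \eqref{hit} gives $u_x=-\mu(x)m_x$. In particular $\tau_x$ is integrable under $\PP_y$. Optional stopping then gives $|x-y|=|\E_y\int_0^{\tau_x}b(X_s)ds|\le\bar b\,m_x(y)$, which completes (iv).
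\end{proof}

The functions $u_x$ grow linearly. The next lemma shows that this growth is the same for all $x$, up to the factor $\mu(x)$. Define
\begin{equation}\label{Gdef}
G_x=u_x-u_x(0)-\frac{\mu(x)}{\mu(0)}u_0,\qquad\text{so that}\qquad LG_x=\frac{\mu(x)}{\mu(0)}\delta_0-\delta_x.
\end{equation}

\begin{lemma}\label{green}
For all $x,y\in\R$ one has $0\le G_x(y)=\E_y\ell_{\tau_0}(x)\le C$.
\end{lemma}

\begin{proof}
The function $G_x$ is $C$-Lipschitz and $G_x(0)=0$. Stopping \eqref{ito} at $\tau_0$ gives the identity. The strong Markov property then gives $G_x(y)\le G_x(x)$.

By \eqref{lyap}, we can fix $s$ so that $\phi=\phi_{\rho,s}$ satisfies $L\phi\le-c_1/2$ outside $J=[-\rho-s,\rho+s]$. We claim that, for a fixed $t_1\ge1$,
\begin{equation}\label{lln}
\PP_x\Big(\sup_{t\ge t_1}M_t(\phi)/t\ge c_1/2\Big)\le1/2.
\end{equation}
The part of $M_t(\phi)$ due to $|z|>R$ is bounded by the subordinator
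$$Z_t=\bar\gamma\int_0^t\!\!\int_{|z|>R}|z|\,\big(\nu(dv,dz)+F(dz)dv\big).$$
As $Z_t/t$ is a reverse martingale, $\PP_x(\sup_{t\ge1}Z_t/t\ge c_1/4)\le4\E Z_1/c_1\le1/4$ for a fixed large $R$. The remaining part $M'$ satisfies $\E_x(M_t')^2\le C_Rt$. Doob's inequality on the intervals $[2^jt_1,2^{j+1}t_1]$ gives $\PP_x(\sup_{t\ge t_1}M_t'/t\ge c_1/4)\le C_R'/t_1$. This proves \eqref{lln}.

Let $\tau\le\tau_0$ be the entrance time of $J$, and let $\tau'=\inf\{t\ge t_1:X_t=x\}$. On $\{\tau'<\tau\}$,
$$0=\phi(X_{\tau'})-\phi(x)\le-c_1\tau'/2+M_{\tau'}(\phi),$$
so $\PP_x(\tau'<\tau)\le1/2$. We stop \eqref{ito} for $G_x$ at $\tau\wedge\tau'$ and use $\ell_{\tau\wedge\tau'}(x)\le\ell_{t_1}(x)$. This yields
$$G_x(x)\le\E_xG_x(X_{\tau\wedge\tau'})+\E_x\ell_{t_1}(x)\le\tfrac12G_x(x)+\sup_JG_x+C(1+t_1).$$
Since $\sup_JG_x\le C$, the lemma follows.
\end{proof}

To pass from pointwise to uniform bounds we use the test functions $e_x=e(\cdot-x)$, with $e$ as in \eqref{edef}. By \eqref{split},
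$$Le_x=-\tfrac12a^2(x)\delta_x-k(\cdot,x)+q_x,\qquad q_x=\big(\tfrac14a^2+\tfrac12\mathcal K\big)\one_{(x-1,x+1)}+He_x.$$
Set
$$\mathcal Aw(x)=\tfrac12a^2(x)w(x)+\int k(y,x)w(y)\,dy-\int q_x(y)w(y)\,dy.$$
Then \eqref{stat} and \eqref{ito} say that, for each $x$, $\mathcal A\mu(x)=0$ and almost surely
\begin{equation}\label{Aeq}
\mathcal A(\ell_T/T)(x)=N_T(x):=\frac{M_T(e_x)+e_x(X_0)-e_x(X_T)}T.
\end{equation}

\begin{lemma}\label{reg}
Let $w\in L^1$ satisfy $\mathcal Aw=N$ almost everywhere, with $N$ bounded and uniformly continuous. Then $w$ has a version in $C_0(\R)$, which satisfies the equation everywhere. For $\eta\le1$,
$$\omega_w(\eta)\le C\big(\eta\|w\|_\infty+\omega_N(\eta)\big),\qquad\|w\|_\infty\le C\big(\|w\|_2+\omega_N(1)\big).$$
In particular \eqref{mulip} holds.
\end{lemma}

\begin{proof}
For $|x-x'|\le1$ we have
\begin{equation}\label{qest}
\|q_x\|_\infty\le C,\qquad\|q_x-q_{x'}\|_1+\int|k(x-r,x)-k(x'-r,x')|\,dr\le C|x-x'|.
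\end{equation}
Indeed, $e$, $e'$ and $\one_{(-1,1)}$ have bounded variation, and $\mathcal K$ is bounded on $L^1$. The only other term in $q_x-q_{x'}$ comes from
$$|e_x-e_{x'}|(y+\gamma(y)z)\le|x-x'|\,\one_{\{|y-x|\le2+\bar\gamma|z|\}},$$
and the indicator is integrable for $dy\,F^*(dz)$ on $\{|z|>z_*\}$. As $\gamma$ is Lipschitz, the integrand in \eqref{qest} is at most $C|x-x'|\int_{|z|\le z_*}|z|\one_{\{|r|\le\bar\gamma|z|\}}F^*(dz)$, which is integrable in $r$.

Let $\kappa=2\bar k/\ua^2$, so that $\|\kappa\|_1\le1/2$. The equation gives $|w|\le\kappa*|w|+A$ almost everywhere, with $A=C(\|w\|_1+\|N\|_\infty)$. We iterate and use $\|\kappa^{*j}*|w|\|_1\to0$ to get $\|w\|_\infty\le2A$.

Write the second term of $\mathcal Aw(x)$ as $\int k(x-r,x)w(x-r)dr$, and subtract the equations at two points. By \eqref{small}, \eqref{qest} and {\bf A1},
$$\tfrac12\ua^2\omega_w(\eta)\le\tfrac14\ua^2\omega_w(\eta)+C\eta\|w\|_\infty+\omega_N(\eta).$$
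This is the first bound. So $w$ has a uniformly continuous version, which vanishes at infinity because it is integrable. For this version $\mathcal Aw$ is continuous, hence equal to $N$ everywhere. The second bound follows from $\|w\|_\infty\le\omega_w(\eta)+\eta^{-1/2}\|w\|_2$ with a small fixed $\eta$.

Finally, the equation at $x$ determines $w(x)$ from the almost everywhere class of $w$. So $x\mapsto\E\ell_1(x)$ is the continuous version of $\mu$, and \eqref{mulip} is the case $N=0$.
\end{proof}

\begin{lemma}\label{chain}
For $T\ge1$ the process $N_T$ has a bounded and uniformly continuous modification, with $\E\,\omega_{N_T}(\eta)^2\le C\sqrt\eta/T$ for $\eta\le1$.
\end{lemma}

\begin{proof}
Only $M_T(e_x)$ needs attention. Let $d=2^{-n}$ and $w_j=e_{(j+1)d}-e_{jd}$ for $j\in\mathbb Z$. Then
$$|w_j|\le d/2,\quad\sum_j|w_j|\le1,\quad|w_j'|\le1,\quad\sum_j|w_j'|\le2,\quad\|w_j'\|_1\le2d.$$
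For $|z|\le1$ we use $(\Delta_zw_j)^2(y)\le\bar\gamma|z|\int_{|r|\le\bar\gamma|z|}w_j'(y+r)^2dr$. This gives, for a fixed finite measure $\pi$,
$$\Gamma(w_j)\le\pi*(w_j')^2+\int_{|z|>1}(\Delta_zw_j)^2F^*(dz).$$
Hence $\sum_j\Gamma(w_j)\le C$. The first term has $L^1$ norm at most $Cd$ and the second is bounded by $Cd^2$. So \eqref{krylov} gives $\sup_y\E_y\int_0^T\Gamma(w_j)(X_s)ds\le CTd$. By the Markov property, $\E\langle M(w_j)\rangle_T^2\le CT^2d\,\mu(\Gamma(w_j))$. The Burkholder--Davis--Gundy inequality now gives
$$\E M_T(w_j)^4\le C\Big(\E\langle M(w_j)\rangle_T^2+T\int\mu\big((\Delta_zw_j)^4\big)F(dz)\Big)\le CT^2d\,\mu(\Gamma(w_j)).$$
Summing over $j$, we see that $Y_n=\sup_j|M_T(w_j)|$ has $L^4$ norm at most $C\sqrt T\,2^{-n/4}$.

For dyadic $x,x'$ with $|x-x'|\le2^{-n}$, chaining gives $|M_T(e_x)-M_T(e_{x'})|\le2\sum_{l\ge n}Y_l$. The continuous extension from the dyadic numbers therefore has the stated modulus. It is a modification because $x\mapsto M_T(e_x)$ is continuous in $L^2$. It is bounded because, by the same estimate of $\Gamma$, $\sum_{j\in\mathbb Z}\E M_T(e_j)^2\le CT$.
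\end{proof}

By \eqref{Aeq}, Fubini's theorem and the last two lemmas, $\ell_T$ has a modification in $C_0(\R)$. We use it from now on.

\section{Proof of the main results}\label{S4}

\subsection{Proof of Theorem \ref{upper}}

Define
$$1+\xi_T=\frac{\ell_T(0)}{T\mu(0)},\qquad D_T=\frac{\ell_T}T-(1+\xi_T)\mu.$$
Since $\hm=K_h*\ell_T/T$,
\begin{equation}\label{decomp}
\hm-\mu=\xi_T\,\mu+K_h*D_T+(1+\xi_T)(K_h*\mu-\mu).
\end{equation}

{\it Step 1.} We bound $D_T$. For a continuous adapted process $A$ of finite variation with $A_0=0$, one has $A_T^2=2\int_0^T(A_T-A_s)\,dA_s$. When $A$ is increasing, or its total variation is square integrable, the integrand may be replaced under the expectation by its optional projection. For $A=\ell(x)$ this and \eqref{krylov} give $\E\ell_T(x)^2\le CT^2$. In particular
\begin{equation}\label{xi0}
\E(1+\xi_T)^2\le C.
\end{equation}
Next take $A_t=\ell_t(x)-\mu(x)\ell_t(0)/\mu(0)$, so that $A_T=TD_T(x)$. By \eqref{ito}, \eqref{Gdef} and Lemma \ref{green}, every stopping time $\tau\le T$ satisfies
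$$\big|\E[A_T-A_\tau\mid\mathcal F_\tau]\big|=\big|\E[G_x(X_\tau)-G_x(X_T)\mid\mathcal F_\tau]\big|\le C.$$
The expected total variation of $A$ on $[0,T]$ is at most $2T\mu(x)$. Therefore
\begin{equation}\label{Dpoint}
\E D_T(x)^2\le C\mu(x)/T.
\end{equation}
Integration in $x$ gives $\E\|D_T\|_2^2\le C/T$. Since $\mathcal A\mu=0$, we have $\mathcal AD_T=N_T$. Lemmas \ref{reg} and \ref{chain} then yield
\begin{equation}\label{Dsup}
\E\|D_T\|_\infty^2\le C/T,\qquad\E\,\omega_{D_T}(\eta)^2\le C\sqrt\eta/T\quad(\eta\le1).
\end{equation}

{\it Step 2.} We bound $\xi_T$. The increment $|X_T-X_0|$ is at most $|X_0|+|X_T|$, and also at most $\bar bT+|M_T({\rm id})|$. So
$$|X_T-X_0|\le C(|X_0|\wedge T)+C(|X_T|\wedge T)+|M_T({\rm id})|.$$
By \eqref{epspsi}, $\epsilon_F(T)\le C\psi_T(F)$, and clearly $T\epsilon_F(T)\le1+\sigma_F^2$. Using \eqref{stat}, \eqref{mart} and $(|X_0|\wedge T)^2\le T(|X_0|\wedge T)$, we obtain
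\begin{equation}\label{incr}
\E|X_T-X_0|\le CT\psi_T(F),\qquad\E|X_T-X_0|^2\le C(1+\sigma_F^2)T.
\end{equation}
Formula \eqref{ito} for $u_x$ reads
\begin{equation}\label{rep}
\ell_T(x)-T\mu(x)=M_T(u_x)+u_x(X_0)-u_x(X_T).
\end{equation}
At $x=0$ the left side is $T\mu(0)\xi_T$. As $\mu(0)\ge c$ and $u_0$ is $C$-Lipschitz, \eqref{mart}, \eqref{incr} and the It\^o isometry give
\begin{equation}\label{xi1}
\E|\xi_T|\le C\psi_T(F),\qquad\E\xi_T^2\le C(1+\sigma_F^2)/T.
\end{equation}

{\it Step 3.} Inserting \eqref{xi0}, \eqref{Dsup} and \eqref{xi1} in \eqref{decomp} proves \eqref{up1}, \eqref{up2} and \eqref{up3}. By \eqref{Dpoint} and Proposition \ref{poisson}(iii),
$$\E(K_h*D_T)(x)^2\le C(|K_h|*\mu)(x)/T\le C\mu(x)/T.$$
Together with $\mu(x)^2\le C\mu(x)$, this proves \eqref{up4}.\qed

\subsection{Proof of Theorem \ref{limit}}

{\it Step 1.} Let $u$ be Lipschitz, let $n_T>0$, and set
$$\Psi_T=-\frac{T(au')^2}{2n_T^2}+T\int\Big(e^{i\Delta_zu/n_T}-1-\frac{i\Delta_zu}{n_T}\Big)F(dz).$$
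We claim that, if the $\Psi_T$ are uniformly bounded and converge almost everywhere to $\Psi$, then
\begin{equation}\label{char}
\E e^{iM_T(u)/n_T}\longrightarrow e^{\mu(\Psi)}.
\end{equation}
By It\^o's formula, $\exp\{iM_t(u)/n_T-T^{-1}\int_0^t\Psi_T(X_s)ds\}$ is a local martingale on $[0,T]$. It is bounded uniformly in $T$, so its mean is one. By Proposition \ref{poisson}(ii), \eqref{mart} and \eqref{incr}, $T^{-1}\int_0^T\Psi(X_s)ds\to\mu(\Psi)$ in $L^1$. Replacing $\Psi$ by $\Psi_T$ changes this average by at most $\mu(|\Psi_T-\Psi|)\to0$ in $L^1$. This proves \eqref{char}.

{\it Step 2.} Let $\sigma_F^2<\infty$ and $n_T=\sqrt T$. By \eqref{decomp}, \eqref{xi0} and \eqref{Dsup},
$$\sqrt T(\hm-\mu)=\sqrt T(\xi_T\mu+D_T)+o_\PP(1)=\sqrt T(\ell_T/T-\mu)+o_\PP(1)$$
in the supremum norm. The family $\sqrt T\xi_T\mu$ is tight in $C_0(\R)$ by \eqref{xi1}. So is $\sqrt TD_T$, by \eqref{Dpoint}, \eqref{Dsup} and
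$$\sup_{|x|\ge r}|D_T(x)|\le\omega_{D_T}(\eta)+\eta^{-1/2}\|D_T\one_{\{|\cdot|\ge r\}}\|_2.$$
The last two terms of \eqref{rep} are bounded in probability, by stationarity. For $u=\sum_jt_ju_{x_j}$, dominated convergence gives $\Psi_T\to-\frac12\Gamma(u)$ boundedly. Thus \eqref{char} identifies the finite-dimensional limits, and (i) follows.

{\it Step 3.} In case (ii) let $n_T=T^{1/p}$. As $1-1/p<1/2$, by \eqref{up2} it suffices to prove that $T\xi_T/n_T\to-\mathcal S$ in law. By \eqref{rep} and $u_0=-\mu(0)m_0$, this amounts to $M_T(m_0)/n_T\to\mathcal S$ in law.

We first show that $m_0(y)\sim|y|/b_\pm$ as $y\to\pm\infty$. Take a smooth $V$ with $V(0)=0$ and $V(y)=|y|/b_\pm$ for $\pm y\ge1$. Then $LV+1$ is bounded and vanishes at infinity. Stopping at $\tau_0$ gives
$$m_0(y)-V(y)=\int(LV+1)(x)\,G_x(y)\,dx.$$
By Lemma \ref{green}, $0\le G_x(y)\le C$ and $\int G_x(y)dx=m_0(y)$. So for every $\eta>0$ the right side is at most $\eta m_0(y)+C_\eta$ in absolute value, which gives the equivalence.

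Now take $u=tm_0$ and substitute $z=n_Tv$ in $\Psi_T$. Let $F_T$ be the image of $TF$ under $z\mapsto z/n_T$. By the tail assumption, the finite measures $(v^2\wedge|v|)F_T(dv)$ converge weakly on $\R$ to $(v^2\wedge|v|)\,pc_{\sgn v}|v|^{-1-p}dv$. Moreover $|\Delta_{n_Tv}m_0|/n_T\le C|v|$. For fixed $y$, the ratio $\Delta_{n_Tv}m_0(y)/n_T$ tends to $\gamma(y)|v|/b_{\sgn v}$, uniformly on compact subsets of $\R\setminus\{0\}$. Since $T/n_T^2\to0$, the $\Psi_T$ are uniformly bounded and converge to
$$\Psi(y)=\gamma(y)^p\Big(\frac{c_+}{b_+^p}+\frac{c_-}{b_-^p}\Big)\int_0^\infty(e^{itr}-1-itr)\,\frac{p\,dr}{r^{1+p}}.$$
Then \eqref{char} gives (ii).\qed

\subsection{Proof of Theorem \ref{lowknown}}

From here on constants may depend on $x$. Fix a Lipschitz $b_0$ with $\|b_0\|_\infty=(\bar b+c_1)/2$ and $b_0(y)=-\|b_0\|_\infty\sgn y$ for $|y|\ge\rho$. Every $b$ with $\|b-b_0\|_\infty\le\theta_0:=(\bar b-c_1)/2$ satisfies {\bf A2}.

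{\it Step 1.} We compare two pairs $(b_0,F_0)$ and $(b_1,F_1)$ in $\Theta$. Denote their generators by $L_0,L_1$, their invariant densities by $\mu_0,\mu_1$, and their stationary laws on $[0,T]$ by $\PP^{(0)},\PP^{(1)}$. Let $\QQ$ be the law of the second model started from $\mu_0$. Le Cam's two point argument, see \cite[Chapter 2]{Ts}, shows that the larger of the two risks of any estimator is at least
\begin{equation}\label{lecam}
\tfrac12|\mu_1(x)-\mu_0(x)|\,\big(1-\|\mu_1-\mu_0\|_1-{\rm TV}(\QQ,\PP^{(0)})\big).
\end{equation}
Let $u=u_x$ and $w_f$ be the functions of Proposition \ref{poisson} for the first model. Applying \eqref{stat} to them in the second model, we get
\begin{equation}\label{pert}
\mu_1(x)-\mu_0(x)=\mu_1\big((L_1-L_0)u\big),\qquad\mu_1(f)-\mu_0(f)=\mu_1\big((L_1-L_0)w_f\big).
\end{equation}

{\it Step 2.} Take $F_0=F_1=F$. We construct a change of drift that is supported far from the origin and still moves $\mu(x)$. By uniform integrability, fix $\Lambda$ such that for all $y$,
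$$\PP_y(\zeta>\Lambda)\le1/2,\qquad\|u'\|_\infty\E_y[\zeta\one_{\{\zeta>\Lambda\}}]\le\mu_0(x)/4.$$
If $I=[y-\Lambda,y+\Lambda]$ does not contain $x$, then in the first model
$$\frac{\mu_0(x)}2\le\mu_0(x)\E_y[1\wedge\tau_x]=\E_yu(X_{1\wedge\tau_x})-u(y)\le\int_I|u'|+\frac{\mu_0(x)}4.$$
Hence $\int_I(u')^2\ge c$. Let $r\ge|x|+1$, and tile $\{|y|\ge r+1\}$ by such intervals. By Proposition \ref{poisson}(iii) there is $c_2>0$ such that, whatever the second model in $\Theta$,
$$\int_{|y|\ge r+1}(u')^2\mu_1\ge c_2\,\mu_1(|y|\ge r).$$
By Proposition \ref{poisson}(iv), a mollification $g$ of $u'$ at a fixed small scale satisfies $|g-u'||u'|\le c_2/2$ on $\{|y|\ge|x|+1\}$. Put
$$g_r(y)=\min\{1,(|y|-r)^+\}\,g(y)/\|u'\|_\infty,\qquad b_1=b_0+\theta g_r,\quad0<\theta\le\theta_0.$$
The function $g_r$ is bounded by $1$, vanishes on $[-r,r]$, and is Lipschitz uniformly in $r$. By \eqref{pert},
\begin{equation}\label{shift}
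\mu_1(x)-\mu_0(x)\ge c\theta\,\mu_1(|y|\ge r),\qquad\|\mu_1-\mu_0\|_1\le C\theta\,\mu_1(|y|\ge r).
\end{equation}

{\it Step 3.} Take $r=|x|+1$ and $\theta=\theta_1/\sqrt T$. By Girsanov's theorem, the Kullback divergence of $\QQ$ from $\PP^{(0)}$ is at most $\theta_1^2/(2\ua^2)$. For a small fixed $\theta_1$, Pinsker's inequality and \eqref{shift} show that the last factor in \eqref{lecam} is at least $1/2$. Since $\mu_1(|y|\ge r)\ge c$, we get $\mathcal R_T^x(\Theta_F)\ge c/\sqrt T$.

{\it Step 4.} Take instead $\theta=\theta_0$ and $r=2s$, where $s=AT\psi_T(F)\ge\sqrt T$ and $A\ge1$ is to be fixed. Let $T$ be large. By \eqref{shift} and tightness, $\|\mu_1-\mu_0\|_1\to0$ uniformly in $F$.

Let $\tau$ be the exit time of $(-r,r)$. The Girsanov density of $\QQ$ equals one on $\{\tau>T\}$, so ${\rm TV}(\QQ,\PP^{(0)})\le\PP^{(0)}(\tau\le T)$. The function $\phi_{s,s}$ vanishes on $[-s,s]$ and is at least $s/2$ outside $(-r,r)$. We stop at $\tau\wedge T$ and use \eqref{lyap} and \eqref{epspsi} to get
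$$\PP^{(0)}(\tau\le T)\le\mu_0(|y|>s)+CT\epsilon_F(s)/s\le o(1)+C/A.$$
For a large fixed $A$ and large $T$, the last factor in \eqref{lecam} is again at least $1/2$.

It remains to bound $\mu_1(|y|\ge r)$ from below. The function $\phi_{r,1}$ is convex, $1$-Lipschitz and zero on $[-r,r]$. So \eqref{stat} gives
$$\bar b\,\mu_1(|y|\ge r)\ge\int_{-r}^r\mu_1(y)\int\phi_{r,1}(y+\gamma(y)z)\,F(dz)\,dy.$$
If $|y|\le r$ and $\ug|z|>6r$, then $\phi_{r,1}(y+\gamma(y)z)\ge\ug|z|-2r-1\ge\ug|z|/2$. Hence
$$\mu_1(|y|\ge r)\ge c\int_{|z|>6r/\ug}|z|\,F(dz).$$
With \eqref{lecam}, \eqref{shift} and Step 3, this proves the lower bound. The last assertion follows from Theorem \ref{upper}, Remark \ref{rates} and $\int_{|z|>r}|z|F(dz)\ge rF(|z|>r)$.\qed

\subsection{Proof of Theorem \ref{lowall}}

The upper bound is \eqref{up1} with $h=T^{-1/2}$, because $\psi_T(F)\le\psi_T(F^*)$. For the lower bound we use \eqref{lecam} and \eqref{pert} with the first model $(b_0,F^*)$, and we thin its large jumps.

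{\it Step 1.} There is $z_0\ge1$ such that, whatever the second model in $\Theta$,
\begin{equation}\label{neg}
\mu_1(\Delta_zu)\le-c|z|\qquad\text{for }|z|>z_0.
\end{equation}
Indeed, let $c_3=\mu_0(x)\ug/\bar b$. By Proposition \ref{poisson}(iv), $\Delta_zu(y)\le-c_3|z|+C|y-x|$, and also $\Delta_zu(y)\le C|z|$. We use the first bound for $|y|\le r_0$ and the second for $|y|>r_0$. By uniform tightness, a large fixed $r_0$ gives $\mu_1(\Delta_zu)\le-c_3|z|/2+C(r_0+|x|)$. This implies \eqref{neg}.

{\it Step 2.} Let $R=R_T$ be the solution of
\begin{equation}\label{Rdef}
\frac1{R^2}+\int\Big(\frac{z^2}{R^2}\wedge1\Big)F^*(dz)=\frac1T.
\end{equation}
It exists because the left side decreases continuously from $\infty$ to $0$, and $R\ge\sqrt T$. Put
$$\varphi(z)=\frac12\Big(\frac{|z|}R\wedge1\Big)\one_{\{|z|>z_0\}},\qquad\alpha_T=\int|z|\varphi(z)F^*(dz),$$
and define the second model by
$$F_1=(1-\varphi)F^*,\qquad b_1=b_0-\gamma\int z\varphi(z)F^*(dz).$$
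Since $\alpha_T\le\epsilon_{F^*}(R)\to0$, this pair belongs to $\Theta$ for large $T$. The change of drift cancels the change of compensator, so $(L_1-L_0)v=-\int\Delta_zv\,\varphi(z)F^*(dz)$. By \eqref{pert} and \eqref{neg},
$$\mu_1(x)-\mu_0(x)\ge c\alpha_T,\qquad\|\mu_1-\mu_0\|_1\le C\alpha_T\to0.$$

For the same reason, $\QQ$ is obtained from $\PP^{(0)}$ by changing only the intensity of $\nu$, from $F^*$ to $F_1$. Its Kullback divergence from $\PP^{(0)}$ is therefore at most
$$T\int\big((1-\varphi)\log(1-\varphi)+\varphi\big)\,dF^*\le T\int\varphi^2\,dF^*\le\frac14,$$
by \eqref{Rdef}. Pinsker's inequality and \eqref{lecam} give $\mathcal R_T^x(\Theta)\ge c\alpha_T$ for large $T$.

{\it Step 3.} We compare $\alpha_T$ with the rate. By \eqref{Rdef}, $1+\int_{|z|\le R}z^2F^*(dz)\le R^2/T$ and $R/T\le\epsilon_{F^*}(R)$. Hence
$$\psi_T(F^*)\le\frac RT+\int_{|z|>R}|z|\,F^*(dz)\le2\epsilon_{F^*}(R)\le\frac CR+4\alpha_T\le\frac C{\sqrt T}+4\alpha_T.$$
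Theorem \ref{lowknown} gives $\mathcal R_T^x(\Theta)\ge c/\sqrt T$. Together with Step 2, this yields $\mathcal R_T^x(\Theta)\ge c\psi_T(F^*)$. The last assertion follows from Remark \ref{rates}.\qed

\end{document}
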